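\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N_\epsilon}
\newcommand{\T}{\top}
\newcommand{\wh}{\widehat}
\newcommand{\TLC}{\mathrm{TLC}^2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Finite-Sample Rate for Near-Purity Screening in Softmax Mixtures}
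\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main guarantee of Bing, Bunea, Wegkamp and Wu for near-purity screening in softmax mixtures. From $N$ observations on $p$ categories, their criterion $\TLC$ estimates the trace of the latent covariance at rate $N^{-1/2}+p^{-1/2}$, up to logarithmic factors and a discretization error. We give a short, self-contained proof.

The crux is to show that the linear programs defining $\TLC$ have bounded feasible points. After multiplication by the softmax normalizer, a violated constraint says that a sum of i.i.d.\ variables with negative mean is positive. One application of Markov's inequality handles this event, without truncating the summands or estimating the normalizer. The sampling error then needs only Hoeffding's scalar lemma. The dependence on the dimension, the confidence level and the net is preserved, and the result holds for all $N\ge2$, all $p\ge1$ and every mixing measure on the unit ball.
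\end{abstract}

\section{Introduction}

A \textbf{softmax mixture} models a choice among finitely many categories, each described by a feature vector, made by a population with several latent types. A standard instance is the mixed logit model of consumer choice \citep{MT00}.

Formally, the features $x_1,\ldots,x_p\in\RR^L$ are the observed values of i.i.d.\ vectors $X_1,\ldots,X_p$ with an unknown law $\mu$. A parameter $\theta\in\RR^L$ and a mixing measure $G$ determine the probability vectors $A_\theta$ and $\pi$ with entries
\begin{equation}\label{model}
A_{\theta,j}:=\frac{\exp(x_j^\T\theta)}{\sum_{i=1}^p\exp(x_i^\T\theta)},
\qquad
\pi_j:=\int A_{\theta,j}\,dG(\theta),\qquad j\in[p].
\end{equation}
Given the features, we observe $N$ independent draws from $\pi$ and record their empirical frequencies $\wh\pi$.

A mixture is \textbf{near-pure} when one atom carries almost all the mass of $G$. \citet{BBWW} screen for this property by estimating the trace of the covariance of $G$,
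\begin{equation}\label{def_S}
S(G):=\int\|\theta\|_2^2\,dG(\theta)-\|\bar\theta\|_2^2,
\qquad \bar\theta:=\int\theta\,dG(\theta).
\end{equation}
Their estimator $\wh S$, the Trace of Latent Covariance Criterion ($\TLC$), is built from $L+1$ linear programs whose constraints are indexed by an $\epsilon$-net. Their main theorem on screening \citep[Theorem 4]{BBWW} states that, with high probability,
\begin{equation}\label{rate}
|\wh S-S(G)|\le\frac{C_1}{\sqrt N}+\frac{C_2}{\sqrt p}+C_3\,\epsilon.
\end{equation}
Their Theorem 11 makes the constants explicit. Our purpose is to prove this result more simply. Their results on atom estimation are not treated here.

\subsection{Main contributions and related work}

\paragraph{The rate of $\TLC$.}
Theorem \ref{thm_main} and Corollary \ref{cor_rate} establish \eqref{rate} for the same estimator, with no additional assumption. To our knowledge, the only earlier proof is the original one, and we keep its starting point. The linear programs minimize a sup-norm, so it is enough to exhibit bounded feasible points. The candidates come from an integration-by-parts identity of \citet{BBNW}, which we reprove. What changes is the probabilistic argument, which makes up most of the original proof.

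\paragraph{Feasibility of the linear programs.}
Each constraint concerns a ratio of two random sums. \citet[Proposition 10]{BBWW} treat the sums separately. They truncate and recenter the terms of the numerator, apply Bernstein's inequality, bound the truncation bias, and bound the denominator from below on a further event. A separate lower bound on the denominator also appears in work on self-normalized importance weighting; see \citet{KVGS}.

We instead move the tolerance of the constraint inside the sum. A violation is then \emph{exactly} the event that one i.i.d.\ sum with negative drift is positive; see \eqref{key}. Its probability is controlled by majorizing the exponential with a quadratic that is positive on the whole line. Positivity lets us take expectations of the original summands, so no bias arises. Both devices are classical. Linearizing an inequality for a ratio is associated with \citet{Fie32}. The tail bound is of the Bernstein type used by \citet{FN71}, and positive quadratic majorants are used by \citet{Cat12}. Our contribution is to observe that together they reduce feasibility to one paragraph.

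\paragraph{Sampling and discretization errors.}
\citet[Proposition 9]{BBWW} bound the linear and quadratic parts of the sampling error by different inequalities, one of which is a vector-valued Bernstein inequality. We bound both with Hoeffding's scalar lemma and the convexity of $y\mapsto\cosh\sqrt y$. The use of $\cosh$ for norms is familiar from \citet{Pin94}. To pass from the net to the ball we use Pinsker's inequality, as \citet[Appendix B.1.1]{BBWW} do elsewhere in their paper. Hoeffding's lemma and Pinsker's inequality are the only results that we quote.

\medskip
\noindent\emph{Notation.} We write $[p]=\{1,\ldots,p\}$, $\|\cdot\|_q$ for the $\ell_q$-norm, $\cB$ for the closed Euclidean unit ball of $\RR^L$, and $\KL$ for the Kullback--Leibler divergence. Throughout, $X\sim\mu$.

\section{The screening criterion and its rate of convergence}\label{sec_main}

\subsection{Preliminaries}

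The assumptions are those of \citet{BBWW}, except that $G$ need not have finite support.

\begin{ass}\label{ass_G}
$G$ is a probability measure on $\cB$.
\end{ass}

\begin{ass}\label{ass_f}
$\mu$ has a density $f>0$ of class $C^2$. For every $c>0$, the function $f$ and its first and second partial derivatives are $O(e^{-c\|x\|_2})$.
\end{ass}

We treat the $L+1$ moments in \eqref{def_S} together. Set
\[
q_0(\theta):=\|\theta\|_2^2,\qquad h_0:=\frac{\tr(\nabla^2f)}{f},
\qquad\qquad
q_\ell(\theta):=\theta_\ell,\qquad h_\ell:=-\frac{\partial_\ell f}{f},\qquad \ell\in[L].
\]

\begin{ass}\label{ass_tail}
{\rm(a)} $\EE X=0$, and $\EE e^{y^\T X}\le e^{\sigma_x^2\|y\|_2^2/2}$ for all $y\in\RR^L$.
{\rm(b)} There are constants $D_\beta,D_\gamma>0$ and integers $m,d\ge0$ such that, for all $x$,
\[
|h_0(x)|\le D_\beta(1+\|x\|_2)^m,\qquad
\|(h_1(x),\ldots,h_L(x))\|_2\le D_\gamma(1+\|x\|_2)^d.
\]
\end{ass}

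The functions $h_\ell$ and $q_\ell$ are linked by the following identity of \citet{BBNW}.

\begin{lemma}\label{lem_ibp}
Under Assumption \ref{ass_f}, $\EE[\{h_\ell(X)-q_\ell(\theta)\}e^{X^\T\theta}]=0$ for all $\theta\in\cB$ and $0\le\ell\le L$.
\end{lemma}

\subsection{A finite-sample bound for \texorpdfstring{$\TLC$}{TLC2}}

Fix $\delta,\epsilon\in(0,1)$ and a finite deterministic $\epsilon$-net $\cN\subset\cB$ of $\cB$. Whenever an index $\ell$ is in use, the subscript $a$ stands for $\beta$ if $\ell=0$ and for $\gamma$ if $\ell\in[L]$. Given tuning parameters $\lambda_\beta,\lambda_\gamma$, let
\begin{equation}\label{LP}
\wh b_\ell\in\argmin_{b\in\RR^p}\|b\|_\infty
\quad\text{subject to}\quad
\max_{\theta\in\cN}|b^\T A_\theta-q_\ell(\theta)|\le\lambda_a,
\qquad 0\le\ell\le L.
\end{equation}
Ties are broken by any measurable rule that uses only the features. With $\wh\beta:=\wh b_0$ and $\wh\Gamma:=(\wh b_1,\ldots,\wh b_L)$, the $\TLC$ estimator is
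\begin{equation}\label{def_Shat}
\wh S:=\wh\beta^\T\wh\pi-\|\wh\Gamma^\T\wh\pi\|_2^2
+\frac{1}{N-1}\tr\bigl[\wh\Gamma^\T\{\diag(\wh\pi)-\wh\pi\wh\pi^\T\}\wh\Gamma\bigr].
\end{equation}

To specify the tuning, put
\begin{align*}
r&:=\sqrt2\,\sigma_x\sqrt{L+2\log(8p/\delta)},
& u&:=\log\{8(L+1)|\cN|/\delta\},\\
B_\beta&:=D_\beta(1+r)^m,
& B_\gamma&:=D_\gamma(1+r)^d.
\end{align*}
Let $v_a^2$ be the supremum of $\EE[\{h_\ell(X)-q_\ell(\theta)\}^2e^{2X^\T\theta}]$ over $\theta\in\cB$ and the indices $\ell$ of type $a$. It is finite; see Remark \ref{rem_size}. We require
\begin{equation}\label{tuning}
\lambda_a\ \ge\ \lambda_a^0:=\bigl(v_a+e^{\sigma_x^2}\bigr)\sqrt{\frac{2u}{p}}+\frac{e^r(B_a+1)u}{p},
\qquad a\in\{\beta,\gamma\}.
\end{equation}

\begin{prop}\label{prop_feas}
Let Assumptions \ref{ass_f} and \ref{ass_tail} and condition \eqref{tuning} hold. With probability at least $1-3\delta/8$, we have $\max_j\|X_j\|_2\le r$, and every program in \eqref{LP} is solvable with $\|\wh b_\ell\|_\infty\le B_a$.
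\end{prop}

This leads to the main result. Write
\[
\Lambda_\beta:=\lambda_\beta+(rB_\beta+2)\epsilon,\qquad
\Lambda_\gamma:=\lambda_\gamma+(rB_\gamma+1)\epsilon.
\]

\begin{thm}\label{thm_main}
Let Assumptions \ref{ass_G}--\ref{ass_tail} and condition \eqref{tuning} hold, and let $N\ge2$ and $p\ge1$. With probability at least $1-\delta$ over the features and the sample, $\wh S$ is well defined and
\begin{equation}\label{main}
\begin{aligned}
|\wh S-S(G)|\le{}&\Lambda_\beta+2\sqrt L\,\Lambda_\gamma+2L\Lambda_\gamma^2\\
&+\bigl(B_\beta+2\sqrt L\,B_\gamma\bigr)\sqrt{\frac{2\log(8/\delta)}{N}}
+\frac{5LB_\gamma^2\log(8/\delta)}{N}.
\end{aligned}
\end{equation}
\end{thm}

Lemma \ref{lem_ibp}, Proposition \ref{prop_feas} and Theorem \ref{thm_main} are proved in Appendix \ref{app_proofs}. Theorem 4 of \citet{BBWW} is an immediate consequence.

\begin{cor}\label{cor_rate}
In the setting of Theorem \ref{thm_main}, write $\lambda_a=C_a/\sqrt p$. Then \eqref{rate} holds with probability at least $1-\delta$, where
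\begin{align*}
C_1&=(B_\beta+2\sqrt L\,B_\gamma)\sqrt{2\log(8/\delta)}+5LB_\gamma^2\log(8/\delta),\\
C_2&=C_\beta+2\sqrt L\,C_\gamma+4LC_\gamma^2,\\
C_3&=rB_\beta+2+2\sqrt L\,(rB_\gamma+1)+4L(rB_\gamma+1)^2.
\end{align*}
\end{cor}
\begin{proof}
In \eqref{main}, use $\Lambda_\gamma^2\le2\lambda_\gamma^2+2(rB_\gamma+1)^2\epsilon^2$, and then $y^2\le y$ for $y\in\{N^{-1/2},p^{-1/2},\epsilon\}$.
\end{proof}

\begin{remark}[Size of the constants]\label{rem_size}
By the Cauchy--Schwarz inequality and Assumption \ref{ass_tail},
\[
v_\gamma\le e^{2\sigma_x^2}\bigl(1+D_\gamma\{\EE(1+\|X\|_2)^{4d}\}^{1/4}\bigr),
\]
and likewise for $v_\beta$. Integrating the tail bound of Lemma \ref{lem_radius} shows that both are at most polynomial in $L$. If $|\cN|\le(1+2/\epsilon)^L$, then $r$, $u$, $v_a$ and $B_a$ are therefore bounded by polynomials in $L$, $\log p$, $\log(1/\delta)$ and $\log(1/\epsilon)$, with coefficients depending only on the constants of Assumption \ref{ass_tail}. The remaining factor,
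\[
e^r\le\exp\bigl\{\sigma_x\sqrt{2L}+2\sigma_x\sqrt{\log(8p/\delta)}\bigr\},
\]
enters only the $1/p$ term of $\lambda_a^0$. In particular, one can take $C_a=\sqrt p\,\lambda_a^0$, which tends to $(v_a+e^{\sigma_x^2})\sqrt{2u}$ as $p\to\infty$ with the other parameters fixed. These are the orders obtained by \citet{BBWW}.
\end{remark}

\begin{remark}[The explicit version]\label{rem_explicit}
Theorem 11 of \citet{BBWW} uses the same $r$, $u$ and $B_a$. For given tuning parameters, \eqref{main} is at most their bound, term by term. Their numerical choice of $\lambda_a$ differs slightly from $\lambda_a^0$. Appendix \ref{app_explicit} checks that \eqref{main} holds for that choice too, so their explicit statement is also recovered. This check is not needed for Corollary \ref{cor_rate}.
\end{remark}

\appendix

\section{Proofs of results in Section \ref{sec_main}}\label{app_proofs}

The proofs use three elementary tail bounds, which are proved in Appendix \ref{app_aux}.

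\subsection{Proof of Lemma \ref{lem_ibp}}

Integrate by parts. By Assumption \ref{ass_f} there are no boundary terms, so for $\ell\in[L]$,
\[
-\int\partial_\ell f(x)\,e^{x^\T\theta}dx=\theta_\ell\,\EE e^{X^\T\theta},
\qquad
\int\partial_\ell^2f(x)\,e^{x^\T\theta}dx=\theta_\ell^2\,\EE e^{X^\T\theta}.
\]
The first identity is the claim for $\ell\in[L]$. Summing the second gives the claim for $\ell=0$. \qed

\subsection{Proof of Proposition \ref{prop_feas}}\label{app_feas}

By Lemma \ref{lem_radius}, the event $\cE_r:=\{\max_j\|X_j\|_2\le r\}$ fails with probability at most $\delta/8$. A norm attains its minimum on any nonempty closed set, so it suffices to find a feasible point of sup-norm at most $B_a$ for each $\ell$. If $\lambda_a\ge1$, the zero vector works, because $|q_\ell|\le1$ on $\cB$.

Otherwise take $b:=(h_\ell(X_j))_{j\in[p]}$, which satisfies $\|b\|_\infty\le B_a$ on $\cE_r$. Fix $\theta\in\cN$ and a sign $s=\pm1$. Multiplying by the softmax normalizer shows that
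\begin{equation}\label{key}
s\{b^\T A_\theta-q_\ell(\theta)\}>\lambda_a
\iff\sum_{j=1}^p\xi_j>0,
\qquad
\xi_j:=\bigl[s\{h_\ell(X_j)-q_\ell(\theta)\}-\lambda_a\bigr]e^{X_j^\T\theta}.
\end{equation}
The $\xi_j$ are i.i.d., and
\[
\EE\xi_1=-\lambda_a\EE e^{X^\T\theta}\le-\lambda_a,
\qquad
(\EE\xi_1^2)^{1/2}\le v_a+e^{\sigma_x^2},
\qquad
\max_j\xi_j\le e^r(B_a+1)\ \text{ on }\cE_r.
\]
The first relation follows from Lemma \ref{lem_ibp}, Jensen's inequality and $\EE X=0$. The second follows from the triangle inequality, $\lambda_a<1$ and $\EE e^{2X^\T\theta}\le e^{2\sigma_x^2}$.

Apply Lemma \ref{lem_drift} with $w=v_a+e^{\sigma_x^2}$ and $M=e^r(B_a+1)$. Then $\tau=\lambda_a^0$, so $\EE\xi_1+\tau\le0$. Hence the event in \eqref{key} occurs together with $\cE_r$ with probability at most $e^{-u}$. There are at most $2(L+1)|\cN|$ triples $(\ell,\theta,s)$, so the total failure probability is at most $\delta/8+\delta/4$. \qed

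\subsection{Proof of Theorem \ref{thm_main}}\label{app_main}

Condition on features for which the conclusion of Proposition \ref{prop_feas} holds. Given $\theta\in\cB$, choose $\eta\in\cN$ with $\|\theta-\eta\|_2\le\epsilon$. Pinsker's inequality states that $\|P-Q\|_1^2\le2\KL(P,Q)$ for probability vectors $P,Q$ \citep[Lemma 2.5]{Tsy09}. Since $\log(A_{\theta,j}/A_{\eta,j})-x_j^\T(\theta-\eta)$ does not depend on $j$, it gives
\begin{align*}
\|A_\theta-A_\eta\|_1^2
&\le\KL(A_\theta,A_\eta)+\KL(A_\eta,A_\theta)\\
&=\sum_{j=1}^p(A_{\theta,j}-A_{\eta,j})\,x_j^\T(\theta-\eta)
\le r\epsilon\,\|A_\theta-A_\eta\|_1.
\end{align*}
On $\cB$, the function $q_0$ is $2$-Lipschitz and $q_1,\ldots,q_L$ are $1$-Lipschitz. The constraint at $\eta$ therefore yields
\[
|\wh b_\ell^\T A_\theta-q_\ell(\theta)|\le B_ar\epsilon+\lambda_a+|q_\ell(\eta)-q_\ell(\theta)|\le\Lambda_a.
\]
Integrating against $G$, we obtain $|\wh b_\ell^\T\pi-\int q_\ell\,dG|\le\Lambda_a$ for every $\ell$.

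Next, $\wh\beta^\T\wh\pi$ and $\wh\Gamma^\T\wh\pi$ are averages of $N$ i.i.d.\ elements of $[-B_\beta,B_\beta]$ and $[-B_\gamma,B_\gamma]^L$, with means $\wh\beta^\T\pi$ and $\wh\Gamma^\T\pi$. Put $z:=\sqrt{2\log(8/\delta)/N}$ and apply Lemma \ref{lem_cube} to each, with $t=z\sqrt N$. With conditional probability at least $1-\delta/2$,
\[
\Bigl|\wh\beta^\T\wh\pi-\int q_0\,dG\Bigr|\le\Lambda_\beta+B_\beta z,
\qquad
\|\wh\Gamma^\T\wh\pi-\bar\theta\|_2\le R:=\sqrt L\,(\Lambda_\gamma+B_\gamma z).
\]
The trace in \eqref{def_Shat} is a sum of $L$ variances, each at most $B_\gamma^2$. Since $\|\bar\theta\|_2\le1$,
\[
|\wh S-S(G)|\le\Lambda_\beta+B_\beta z+2R+R^2+\frac{LB_\gamma^2}{N-1}.
\]
Now \eqref{main} follows from $R^2\le2L\Lambda_\gamma^2+2LB_\gamma^2z^2$ and $1/(N-1)\le2/N\le\log(8/\delta)/N$. The failure probability is at most $3\delta/8+\delta/2=7\delta/8$. \qed

\subsection{Verification of Remark \ref{rem_explicit}}\label{app_explicit}

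Let $\rho:=\sqrt2\,\sigma_x\sqrt{\{L+2\log(8/\delta)\}/p}$. Theorem 11 of \citet{BBWW} takes, with certain $v_a'\ge v_a$,
\[
\lambda_a=e^\rho\biggl[v_a'\biggl(\sqrt{\frac{2u}p}+\sqrt{\frac{\delta}{8p}}\biggr)+\frac{4e^r(B_a+1)u}{3p}\biggr].
\]
The factor $e^\rho$ comes from their bound on the normalizer, which we borrow for this comparison only. Let $\bar X$ be the mean of the features. Lemma \ref{lem_radius}, applied to $\sqrt p\,\bar X$, gives $\|\bar X\|_2\le\rho$ except with probability $\delta/8$. By Jensen's inequality, $p^{-1}\sum_je^{X_j^\T\theta}\ge e^{-\rho}$ then holds for all $\theta\in\cB$.

On this event, a violation in \eqref{key} forces the mean-zero variables $s\{h_\ell(X_j)-q_\ell(\theta)\}e^{X_j^\T\theta}$ to have average greater than $e^{-\rho}\lambda_a$. Apply Lemma \ref{lem_drift} to them with $w=v_a$ and the same $M$. Here $v_a>0$, because Lemma \ref{lem_ibp} prevents $h_\ell$ from being constant. Since $\tau\le e^{-\rho}\lambda_a$, the bound $e^{-u}$ of Appendix \ref{app_feas} remains valid. The rest of the proof is unchanged, and the failure probability is at most $7\delta/8+\delta/8=\delta$. \qed

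\section{Auxiliary lemmas}\label{app_aux}

These bounds are of standard type. Each is one application of Markov's inequality.

\begin{lemma}\label{lem_drift}
Let $w,M,u>0$, and let $\xi_1,\ldots,\xi_p$ be i.i.d.\ with $\EE\xi_1^2\le w^2$. For $\tau:=w\sqrt{2u/p}+Mu/p$,
\[
\PP\Bigl\{\frac1p\sum_{j=1}^p\xi_j\ge\EE\xi_1+\tau,\ \ \max_j\xi_j\le M\Bigr\}\le e^{-u}.
\]
\end{lemma}
\begin{proof}
Let $t:=2u/(p\tau)$, so that $2-tM=2w\sqrt{2u/p}\,/\tau\in(0,2)$. The quadratic $Q(y):=1+y+y^2/(2-tM)$ is at least $1+y+y^2/2$. It is therefore positive on $\RR$ and at least $e^y$ for $y\le0$. For $0\le y\le tM$, the bound $k!\ge2^{k-1}$ gives $e^y\le1+y+y^2/(2-y)\le Q(y)$. On the event in question, the positive variable $\prod_jQ(t\xi_j)$ is thus at least $e^{pt(\EE\xi_1+\tau)}$. The probability of the event is at most
\[
e^{-pt(\EE\xi_1+\tau)}\{\EE Q(t\xi_1)\}^p
\le\exp\Bigl(-pt\tau+\frac{pt^2w^2}{2-tM}\Bigr)
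=\exp\Bigl(-2u+u\,\frac{w\sqrt{2u/p}}{\tau}\Bigr)\le e^{-u}.\qedhere
\]
\end{proof}

The next proof is the Gaussian averaging argument of \citet{HKZ} in its simplest case.

\begin{lemma}\label{lem_radius}
If $V\in\RR^L$ satisfies $\EE e^{y^\T V}\le e^{\sigma_x^2\|y\|_2^2/2}$ for all $y$, then $\PP\{\|V\|_2^2>2\sigma_x^2(L+2t)\}\le e^{-t}$ for all $t>0$.
\end{lemma}
\begin{proof}
For an independent $Z\sim N(0,I_L)$,
\[
\EE e^{\|V\|_2^2/(4\sigma_x^2)}=\EE e^{Z^\T V/(\sqrt2\sigma_x)}\le\EE e^{\|Z\|_2^2/4}=2^{L/2}\le e^{L/2}.
\]
Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem_cube}
Let $B>0$, and let $\bar U$ be the average of $N$ i.i.d.\ vectors in $[-B,B]^k$. For all $t>0$,
\[
\PP\bigl\{\|\bar U-\EE\bar U\|_2>tB\sqrt{k/N}\bigr\}\le2e^{-t^2/2}.
\]
\end{lemma}
\begin{proof}
Hoeffding's lemma states that $\EE e^{y(W-\EE W)}\le e^{y^2B^2/2}$ for all $y\in\RR$ whenever $|W|\le B$ \citep{Hoe63}. Hence the coordinates of $Z:=\sqrt N(\bar U-\EE\bar U)/B$ satisfy $\EE\cosh(tZ_i)\le e^{t^2/2}$. The map $y\mapsto\cosh(t\sqrt y)$ is a power series with nonnegative coefficients, so it is convex on $[0,\infty)$. Therefore
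\[
\EE\cosh\bigl(t\|Z\|_2/\sqrt k\bigr)\le\frac1k\sum_{i=1}^k\EE\cosh(tZ_i)\le e^{t^2/2}.
\]
By Markov's inequality, $\PP\{\|Z\|_2>t\sqrt k\}\le e^{t^2/2}/\cosh(t^2)\le2e^{-t^2/2}$.
\end{proof}

\end{document}
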